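# The Token Cost of Certifying a Majority Answer with an Untrusted Reward Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistency can be stopped with a guarantee: one samples until an answer is certified, at level $\alpha$, to hold a majority under the language model. A reward model may speed this up, provided the guarantee survives when the rewards are wrong. We determine how many tokens it can save, among all procedures that sample continuations of prefixes, including those that branch, prune and backtrack. Let $\Gamma$ be the smallest KL perturbation per token that removes the majority. Certification needs at least $\log(1/\alpha)/\Gamma$ tokens in expectation. Our main result is that $(\log(1/\alpha)+11+3\log(1+\kappa))/\Gamma$ tokens suffice, for every policy and every $\alpha$. Here $\kappa$ is the mean response length divided by the length of the shortest response with the majority answer. There is no further dependence on the vocabulary, the depth or the number of prefixes. The optimal procedure is step-level rejection sampling guided by a pessimistic value function, and it remains valid under any other reward. For responses of length about $L$ and margin $\Delta$, the cost $1/\Gamma$ has order $S^2/\Delta^2+L/\Delta$, where $S$ counts only the steps at which the answer is being decided. Voting on complete responses costs $L/\Delta^2$ under every reward model. A reward with squared error $\varepsilon^2$ at the deciding steps adds $\varepsilon^2L/\Delta^2$, up to an iterated logarithm, and this term is unavoidable.

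## 1 Introduction

Self-consistency (Wang et al., 2023) samples many responses from a language model and returns the most frequent final answer. Its cost is the number of tokens generated. Anytime-valid methods adapt this cost to the prompt, and they bound the probability of certifying an answer that the model does not in fact favor.

Singh & Ray Chowdhury (2026) bring a reward model into this task without trusting it. Their rule, e-RWSC, runs a betting process for each answer and uses the rewards only to size the bets. A bad reward model can therefore delay a certificate but cannot invalidate it. The rule certifies an answer of probability $\theta>1/2$ after about $\log(1/\alpha)/d_{\mathrm{KL}}(\theta\|1/2)$ responses. This rate is the same for every reward model, so the question behind their design remains open: *how many tokens can an untrusted reward model save, and how should it be used?*

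If only complete responses are sampled, it saves nothing to first order. Any real saving must come from scoring partial responses, as process reward models do (Lightman et al., 2024), and choosing which ones to continue. There are two obstacles. Selection by reward changes the distribution of answers, so a hacked reward can manufacture a majority. Also, there are exponentially many prefixes, so the policy cannot be estimated and then tested.

We overcome both with a weight. The procedure proposes a step, accepts or rejects it according to its reward, and compares each decision with that of a coin which ignores the proposal. The product of these comparisons makes the final vote fair under every policy. For one choice of reward, the product also telescopes into the likelihood ratio of *all* proposed steps, accepted or rejected, against a least favorable policy. Every token then yields as much evidence as any procedure could extract from it. Our contributions are the following.

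***(i)*** We give a procedure, e-SRS, that combines step-level rejection sampling with one e-process per answer. It is anytime-valid for every reward model (Theorem 1).

***(ii)*** We find the token cost of certification. It is $\log(1/\alpha)/\Gamma$ up to a small additive term in the numerator, and e-SRS attains it while holding a single prefix (Theorem 2). No tree search does better. We also compute the size of $\Gamma$ (Proposition 2).

***(iii)*** We bound the cost under an arbitrary imperfect reward model, and show that the dependence on its error cannot be improved (Theorem 3 and Proposition 3). Reward errors of order $\sqrt\Delta$ are enough to certify a margin $\Delta$ within a constant factor of the optimum, when $\kappa$ is bounded.

**Related work.** Jain et al. (2022), Cordero-Encinar & Duncan (2025) and Ota et al. (2026) certify the most probable answer from complete samples. Huang et al. (2026) find the exact asymptotic rate when each complete response also reveals its true final-answer probabilities. Their rate ranges from $\Delta^{-2}$ to $\Delta^{-1}$. Those probabilities are trusted, and they remove only the randomness of the last step.

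The closest statistical problem is policy testing in Markov decision processes. Ariu et al. (2026) solve it as $\alpha\to0$ for a fixed sampling allocation, using products of KL balls and a stopping threshold that grows with the number of states. We optimize over adaptive sampling, at every $\alpha$, with no dependence on the number of states.

Several ingredients are known. The recursion defining $\Gamma$ is robust dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005), and its one-step dual appears in the latter paper and in Honda & Takemura (2010). Our lower bounds use the standard change of measure (Chernoff, 1959; Kaufmann et al., 2016). The acceptance rule has the form of Barker (1965). Importance weights are combined with rejection by Liu et al. (1998) and Lipkin et al. (2025), and with resampling of language model prefixes by Zhao et al. (2024) and Liu et al. (2026). The quantity $S^2$ is the analogue of the optimal splitting variance of Webber et al. (2020). Validity under untrusted predictions is the principle of prediction-powered inference (Angelopoulos et al., 2023; Csillag et al., 2025). We take the per-answer e-processes and their first-appearance weights from Singh & Ray Chowdhury (2026).

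## 2 Step-Level Sampling and the Cost of Certification

Fix a prompt. A response is a sequence of steps, which may be tokens, lines or paragraphs. The prefixes form a finite tree with root $o$. Its leaves $y$ are the complete responses, with answers $\mathrm{Ans}(y)$. The last step of a prefix $z$ has $\ell(z)\ge1$ tokens. A model can always end its output without answering, so we assume that every non-leaf prefix has a leaf child $\bot$ that carries no answer. This child may have probability zero.

### 2.1 Policies and Procedures

A *policy* $P$ assigns to each non-leaf prefix $s$ a distribution $P_s$ on its children. We write $P_sf=\sum_zP_s(z)f(z)$, and $P(s)$ for the probability that a response passes through $s$. Sums over $s$ range over non-leaf prefixes. The mean cost of a step and the mean response length are
$$c(s)=P_s\ell,\qquad L=\sum_sP(s)c(s).$$

Let $\theta_a(P)$ be the probability of answer $a$, and fix a threshold $p\in[1/2,1)$. Throughout, $P$ is a policy with a dominant answer $a^\star$:
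$$\theta=\theta_{a^\star}(P),\qquad \Delta=\theta-p>0.$$
The value $V(s)$ is the probability under $P$ of reaching $a^\star$ from $s$. Let $L_0$ be the least length of a response that has answer $a^\star$ and positive probability, and put $\kappa=L/L_0$.

A *procedure* repeatedly chooses any non-leaf prefix $s$, receives a fresh sample $z$ from the policy at $s$, and pays $\ell(z)$ tokens. It may randomize, and it may stop and certify an answer. Let $T$ be its total cost. It has *level* $\alpha$ if, under every policy $Q$, it certifies an answer with $\theta_a(Q)\le p$ with probability at most $\alpha$.

A reward model is any fixed function on the tree, and it is part of the procedure. It may have been tuned to $P$. It is untrusted because the level must hold under every $Q$.

### 2.2 A Least Favorable Policy

Define the *per-token radius* of the majority by
$$\Gamma=\min_{Q:\ \theta_{a^\star}(Q)\le p}\ \max_s\ \frac{\mathrm{KL}(P_s\|Q_s)}{c(s)}.\tag{1}$$
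It can be computed from the *pessimistic value function*
$$U_\gamma(y)=\mathbf 1\{\mathrm{Ans}(y)=a^\star\},\qquad U_\gamma(s)=\min\{Q_sU_\gamma:\ \mathrm{KL}(P_s\|Q_s)\le\gamma c(s)\}.\tag{2}$$

**Lemma 1 (Least favorable policy).** *We have $0<\Gamma<\infty$, and $U=U_\Gamma$ satisfies $U(o)=p$. There is a policy $Q$ with $Q_sU=U(s)$ and $\mathrm{KL}(P_s\|Q_s)\le\Gamma c(s)$ for every $s$. If $U(s)=0$, then $P_sU=0$. If $U(s)>0$, then $\mathrm{KL}(P_s\|Q_s)=\Gamma c(s)$, and there is $b(s)\ge0$ such that*
$$P_s(z)=Q_s(z)\,\frac{U(z)+b(s)}{U(s)+b(s)}\qquad\text{for every child }z.\tag{3}$$

Against this $Q$, no query yields more than $\Gamma$ units of evidence per expected token.

**Proposition 1 (Lower bound).** *If a level-$\alpha$ procedure certifies $a^\star$ with probability $\beta$ under $P$, then*
$$\mathbb E_PT\ge\frac{\beta\log(1/\alpha)-H(\beta)}{\Gamma},$$
*where $H$ is the binary entropy. For $\beta=1$ the bound is $\log(1/\alpha)/\Gamma$.*

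This bound uses one null policy, whereas a valid procedure must exclude all of them. The next section shows that doing so costs almost nothing more.

## 3 Anytime-Valid Certification by Rejection Sampling

**Guided responses.** The reward model supplies a score $r(s)\ge0$ and a rate $\rho(s)\in(0,1]$. A small rate asks for many proposals at $s$. Start at $s=o$ with weight $W=1$. Sample a child $z$ of $s$ and accept it with probability
$$\varphi=\frac{\rho\,r(z)}{\rho\,r(z)+(1-\rho)\,r(s)},\qquad\rho=\rho(s),\tag{4}$$
where $\varphi=\rho$ if the denominator vanishes. Then update
$$\text{accept:}\quad W\leftarrow W\frac{\rho}{\varphi},\ \ s\leftarrow z;\qquad\qquad\text{reject:}\quad W\leftarrow W\frac{1-\rho}{1-\varphi}.\tag{5}$$
Repeat until $s$ is a leaf $y$. All proposals are paid for. The choice $\rho\equiv1$ gives an ordinary response with $W=1$.

**Lemma 2 (Fair weights).** *Suppose that at each proposal $\rho$ is chosen from the past, and $\varphi$ from the past and the proposal. Put $W=0$ if the response never ends. Then for every policy $Q$ and every $f\ge0$ on the leaves,*
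$$\mathbb E_Q[Wf(y)]\le\sum_yQ(y)f(y).$$

**Per-answer e-processes.** Generate guided responses $(y_i,W_i)$, $i\ge1$, and let $X_i^{(a)}=\mathbf 1\{\mathrm{Ans}(y_i)=a\}$. Let $n_a$ be the index at which $a$ first appears, and $J(a)$ its rank in order of first appearance. Given an offset $h\ge0$ and predictable bets $\lambda_i^{(a)}\in[0,1/(p+h)]$, put
$$E_n^{(a)}=\prod_{i=n_a+1}^{n}\Big(1+\lambda_i^{(a)}\big(W_i(X_i^{(a)}+h)-(p+h)\big)\Big).\tag{6}$$

**Stopping rule.** With $\pi_j=1/(j(j+1))$, stop and certify $a$ as soon as $\pi_{J(a)}E_n^{(a)}\ge1/\alpha$. We call this procedure e-SRS. Appendix A gives pseudocode. When $\rho\equiv1$, (6) is the e-process of e-RWSC.

**Theorem 1 (Anytime-valid certification).** *For all scores, rates, offsets and predictable bets, e-SRS has level $\alpha$.*

*Proof sketch.* By Lemma 2, each factor in (6) has conditional mean at most one when $\theta_a\le p$. The argument of Singh & Ray Chowdhury (2026) then applies. Complete proofs of all results are in Appendix B.

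### 3.1 Optimal rewards

With $U$ and $b$ from Lemma 1, choose
$$r=U,\qquad\rho(s)=\frac{U(s)}{U(s)+b(s)},\qquad h=0,\qquad\lambda_i^{(a)}=\frac1p,\tag{7}$$
and set $\rho(s)=1$ where $U(s)=0$. A step $z$ is then accepted with probability $U(z)/(U(z)+b(s))$. These choices do not depend on $\alpha$.

Let $T^\star(\alpha)$ be the infimum of $\mathbb E_PT$ over level-$\alpha$ procedures, with any reward model, that certify $a^\star$ almost surely under $P$.

**Theorem 2 (Token cost of certification).** *For every $P$ with $\theta>p$ and every $\alpha\in(0,1)$,*
$$\frac{\log(1/\alpha)}{\Gamma}\ \le\ T^\star(\alpha)\ \le\ \frac{\log(1/\alpha)+11+3\log(1+\kappa)}{\Gamma}.$$
*The upper bound is achieved by e-SRS with the choices (7).*

*Proof sketch.* By (3), a rejection multiplies $W$ by $P_s(z)/Q_s(z)$. An acceptance multiplies it by the same ratio times $U(s)/U(z)$. Under $P$ the response always ends in $a^\star$, so the extra factors telescope to $U(o)=p$. Hence
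$$\frac Wp=\prod_{\text{all proposals }(s,z)}\frac{P_s(z)}{Q_s(z)}.\tag{8}$$
The left side is the factor in (6), which is valid under every null policy. The right side has expected logarithm $\Gamma$ per expected token. The rest of the proof bounds the overshoot of the boundary uniformly over trees.

**Remark 1.** The bet $\lambda=1/p$ stakes all the wealth. In e-RWSC this bet is ruinous, because one dissenting vote sends the wealth to zero. Here rejection does the hedging, one step at a time.

To describe the size of $\Gamma$, let $\sigma(s)$ be the standard deviation of $V(z)$ for $z\sim P_s$, and put
$$S=\sum_sP(s)\sqrt{c(s)}\,\sigma(s).$$

**Proposition 2 (Size of the radius).** *We have*
$$\frac{L_0}{\log(\theta/p)}\le\frac1\Gamma\le\frac{L}{d_{\mathrm{KL}}(\theta\|p)},\qquad\qquad\left|\frac1{\sqrt\Gamma}-\frac{\sqrt2\,S}{\Delta}\right|\le4\sqrt{\frac L\Delta}.$$
*The upper bound on $1/\Gamma$ is an equality for trees of depth one. Up to constants that depend only on an upper bound for $\kappa$,*
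$$\frac1\Gamma\asymp\frac{S^2}{\Delta^2}+\frac L\Delta.$$

Call $s$ a *fork* if $\sigma(s)>0$. Since $\sum_sP(s)\sigma(s)^2=\theta(1-\theta)$, Cauchy–Schwarz shows that $S^2$ is at most $\theta(1-\theta)$ times the expected number of tokens generated at forks. Only those tokens incur the factor $1/\Delta^2$. All others incur $1/\Delta$, which is the price of checking the reward model. Bigelow et al. (2025) report that individual tokens can shift the distribution of final answers sharply.

### 3.2 Imperfect rewards

The choices (7) depend on $P$, so Theorem 2 describes the most that any reward model can deliver. Now let $v$ be an arbitrary $[0,1]$-valued estimate of the ordinary value $V$, and let $\rho$ be an arbitrary rate function.

**Robust e-SRS.** Use $r=1+v$ and $h=1$. Once $W$ leaves $(1/4,4)$, finish the current response with $\rho=\varphi=1$. For each answer, average the wealths of the constant bets $\lambda_j=2^{-j-1}$, $j\ge1$, with weights $\pi_j$. This average has the form (6), with the wealth-weighted mean of the $\lambda_j$ as its bet, so Theorem 1 applies. The procedure uses only $v$, $\rho$, $p$ and $\alpha$.

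Define
$$\xi(s)=(v(s)-V(s))^2+P_s\big[(v-V)^2\big],\qquad\varepsilon^2=\sum_sP(s)(1-\rho(s))\,\xi(s),$$
$$\nu=\varepsilon^2+\sum_sP(s)\rho(s)\sigma(s)^2,\qquad L_\rho=\sum_sP(s)\frac{c(s)}{\rho(s)}.$$
The error $\varepsilon^2$ is an average under the policy, and it counts only steps at which the reward is used.

**Theorem 3 (Cost under an imperfect reward).** *For any $v$ and $\rho$, robust e-SRS certifies $a^\star$ with probability at least $1-\alpha$ under $P$, and*
$$\mathbb E_PT\le K\,L_\rho\,\frac{\nu+\Delta}{\Delta^2}\Big(\log\frac1\alpha+\log\log\big(4+\tfrac\nu\Delta\big)\Big).$$
*In particular, let $\eta\ge\Delta$ and $\rho(s)=\min\{1,\ \eta\sqrt{c(s)}/(S\sigma(s))\}$, read as $1$ if $S\sigma(s)=0$. If $\varepsilon^2\le\eta$, then*
$$\mathbb E_PT\le K'\,\frac{S^2+\eta L}{\Delta^2}\Big(\log\frac1\alpha+\log\log\big(4+\tfrac\eta\Delta\big)\Big).$$
*Here $K$ and $K'$ are universal constants.*

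**Remark 2.** For $\eta=\Delta$, bounded $\kappa$ and $\alpha\le1/2$, this is within a constant factor of $T^\star(\alpha)$. The reward may then be wrong by order $\sqrt\Delta$ at the root. So a reward model too coarse to tell which side of the threshold $\theta$ lies on can still give the full saving.

**Proposition 3 (The error term is necessary).** *Let $p=1/2$, $\alpha\le0.01$ and $0<4\Delta\le\eta\le1/2$, and let $L\ge2$ be an integer. There are a tree, a function $v$ and a set $\mathcal P$ of policies with the following properties.*

1. *Under each member, all responses have length $L$ and the margin lies in $[\Delta/2,2\Delta]$. The root is the only fork, $S\le1/2$, and $\xi(o)\le2\eta$.*
2. *Suppose a level-$\alpha$ procedure certifies $a^\star$ with probability at least $3/4$ under every member. Then under some member,*
$$\mathbb ET\ge\frac{\eta(L-1)}{1024\,\Delta^2}\log\frac1\alpha.$$

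## 4 Examples

We take $p=1/2$. The figures below are calculated from the formulas above; we report no experiments.

**Complete responses.** A procedure that samples only complete responses works on a tree of depth one, where $1/\Gamma=L/d_{\mathrm{KL}}(\theta\|1/2)$. The rate of e-RWSC is therefore optimal in its own setting, and no reward model can improve it there.

**One early fork.** Suppose the first token decides the answer, with $\theta=0.55$, and 499 deterministic tokens follow. Then $U_\gamma(o)=qe^{-499\gamma}$, where $q<0.55$ solves $d_{\mathrm{KL}}(0.55\|q)=\gamma$. This gives $1/\Gamma\approx6.3\times10^3$ tokens per unit of $\log(1/\alpha)$. Voting needs about $1.0\times10^5$. Exact final-answer probabilities would not help here, since they are all $0$ or $1$.

**Evenly spread decisions.** If $\sigma(s)^2$ is proportional to $c(s)$, then $S^2=L\theta(1-\theta)$. Proposition 2 gives $1/\Gamma=(1+O(\sqrt\Delta))\,L/(2\Delta^2)$. Near a tie, no search and no reward model improves on voting to first order.

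## 5 Conclusion

With the best possible untrusted reward model, the token cost of certifying a majority is set by the per-token radius $\Gamma$. Step-level rejection sampling attains this cost, and a coarse value estimate recovers its order if the rates track the forks.

The model has limits. It allows sample access only, and trusted token probabilities could lower the cost further. It does not charge for reward evaluations, of which e-SRS makes one per proposal. We do not address how to train $v$ and $\rho$. The certificate concerns the policy's majority answer, which need not be correct. The exact cost of certifying a plurality against several close rivals remains open.

## A Pseudocode

```
Algorithm 1: e-SRS
Require: scores r; rates ρ; offset h; threshold p; level α
repeat
    choose a bet λ(a) in [0, 1/(p+h)] for each answer a seen so far
    s ← root;  W ← 1
    while s is not a leaf
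        ρ ← ρ(s)        (robust version: ρ ← 1 if W is outside (1/4, 4))
        sample a child z of s;  compute φ from (4)
        with probability φ:  W ← W·ρ/φ;  s ← z
        otherwise:           W ← W·(1−ρ)/(1−φ)
    for each answer a seen before this response
        E(a) ← E(a)·(1 + λ(a)·(W·(1{Ans(s)=a} + h) − (p+h)))
    if s carries a new answer a:  give it the next rank J(a);  E(a) ← 1
until some a has E(a) ≥ J(a)(J(a)+1)/α
return a
```

## B Deferred Proofs

Besides Wald's identity, we use two classical results.

- **Ville (1939).** A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.
- **Lorden (1970).** Let $Y_i$ be i.i.d. with mean $g>0$, let $x>0$, and let $N$ be the first $n$ with $Y_1+\dots+Y_n\ge x$. Then $g\,\mathbb EN\le x+\mathbb E[Y_+^2]/g$.

### Proof of Lemma 1

*(i) One step.* Let $P$ be a distribution on a finite set, and let $u\ge0$ satisfy $u(\bot)=0$. For $k\ge0$ put
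$$m(u,k)=\min\{\mathbb E_Qu:\mathrm{KL}(P\|Q)\le k\}.$$
For feasible $Q$ and any $f\ge0$, Jensen's inequality gives
$$\mathbb E_Qf\ge\mathbb E_P[fQ/P]\ge e^{-k}\exp(\mathbb E_P\log f).\tag{9}$$

If $\mathbb E_Pu=0$, then $m(u,k)=0$, attained by $Q=P$. Suppose $\mathbb E_Pu>0$ and $k>0$. The function
$$F(b)=e^{-k}\exp(\mathbb E_P\log(u+b))-b$$
is continuous on $[0,\infty)$ and tends to $-\infty$. Let $b$ be a maximizer and put $m=F(b)$. Applying (9) to $f=u+b$ gives $m(u,k)\ge m$.

If $P(u=0)=0$, then $m\ge F(0)>0$. Otherwise $F(0)=0$, and $F(b')\ge C(b')^{P(u=0)}-b'$ for some $C>0$. This is positive for small $b'>0$, so $m>0$ and $b>0$. In both cases $u+b>0$ on the support of $P$. The derivative
$$F'(b)=\mathbb E_P\frac{m+b}{u+b}-1$$
is zero if $b>0$, and is at most zero if $b=0$.

Define $Q=P\,(m+b)/(u+b)$ on the support of $P$, and put any remaining mass on $\bot$. Mass can remain only if $b=0$, and then $P(\bot)=0$. Thus $P=Q\,(u+b)/(m+b)$ everywhere. Summing this identity gives $\mathbb E_Qu=m$. The equation $m=F(b)$ gives $\mathrm{KL}(P\|Q)=k$. Hence $m(u,k)=m>0$, and $Q$ attains it.

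*(ii) The tree.* By backward induction, a policy satisfying all the constraints in (2) has value function at least $U_\gamma$. The policy built from the minimizers has value function exactly $U_\gamma$. So $\Gamma$ is the least $\gamma$ with $U_\gamma(o)\le p$.

The map $m(u,k)$ is $1$-Lipschitz in $u$ for the supremum norm. It is convex in $k$, and it is continuous at $k=0$ by Pinsker's inequality. By induction, $U_\gamma(o)$ is continuous and nonincreasing in $\gamma$. We have $U_0(o)=\theta>p$. The feasible choice $Q_o=e^{-\gamma}P_o+(1-e^{-\gamma})\delta_\bot$ gives $U_\gamma(o)\le e^{-\gamma}$. Therefore $0<\Gamma<\infty$ and $U_\Gamma(o)=p$. The other claims follow from step (i) at each prefix. ∎

### Proof of Proposition 1

Take $Q$ from Lemma 1, so that $\theta_{a^\star}(Q)=p$. By the chain rule, the divergence between the laws of the first $n$ queries under $P$ and under $Q$ is
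$$\sum_s\mathbb E_P[\text{number of these queries made at }s]\ \mathrm{KL}(P_s\|Q_s)\le\Gamma\,\mathbb E_PT.$$
Let $\beta_n$ be the probability under $P$ of certifying $a^\star$ within $n$ queries. Under $Q$ this probability is at most $\alpha$. By data processing, the divergence is at least $\beta_n\log(1/\alpha)-H(\beta_n)$. Let $n\to\infty$. ∎

### Proofs of Lemma 2 and Theorem 1

Let $F(s)$ be the mean of $f(y)$ under $Q$ started from $s$. Let $(s_t,W_t)$ be the state after $t$ proposals, held fixed once a leaf is reached. Given the past and the next proposal $z$,
$$\mathbb E[W_{t+1}F(s_{t+1})\mid\text{past},z]\le W_t\big(\rho F(z)+(1-\rho)F(s_t)\big).\tag{10}$$
Equality holds if $0<\varphi<1$ or $\varphi=\rho$. Since $\rho$ does not depend on $z$, the right side has mean $W_tF(s_t)$. So $W_tF(s_t)$ is a nonnegative supermartingale, and Fatou's lemma proves Lemma 2. The same argument works from any starting prefix.

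For Theorem 1, set all wealths to zero if a response never ends; nothing is certified afterwards in any case. Suppose $\theta_a(Q)\le p$. Each factor of (6) is nonnegative. By Lemma 2 with $f=\mathbf 1\{\mathrm{Ans}=a\}+h$, its conditional mean is at most $1+\lambda_i^{(a)}(\theta_a(Q)-p)\le1$. Given the history up to $n_a<\infty$, Ville's inequality bounds the probability of ever certifying $a$ by $\alpha\pi_{J(a)}$. The ranks are distinct, so the total error probability is at most
$$\alpha\,\mathbb E\sum_{a:\,n_a<\infty}\pi_{J(a)}\le\alpha.\qquad∎$$

### Proof of Theorem 2

The lower bound is Proposition 1, and the level of e-SRS is given by Theorem 1. It remains to bound its cost under $P$. Let $Q$ be the policy of Lemma 1, and write $w(s)=U(s)+b(s)$ where $U(s)>0$.

*(i) One guided response.* At a prefix with $U(s)>0$, (3) shows that $z$ is proposed and accepted with probability $Q_s(z)U(z)/w(s)$. These probabilities sum to $\rho(s)>0$. So the accepted child has law $Q_s(z)U(z)/U(s)$, and it has positive $U$.

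The response therefore ends in $a^\star$ after a number of proposals with finite mean. It passes through $s$ with probability $Q(s)U(s)/p$. The expected number of proposals at a prefix with $U(s)>0$ is thus $Q(s)w(s)/p$.

Let $Y$ be the sum of $\log(P_s(z)/Q_s(z))$ over all proposals. The multipliers for acceptance and rejection are
$$\frac\rho\varphi=\frac{U(s)}{U(z)}\cdot\frac{U(z)+b(s)}{w(s)},\qquad\frac{1-\rho}{1-\varphi}=\frac{U(z)+b(s)}{w(s)}.$$
With (3), this proves (8), that is, $W=pe^Y$.

Put $q(s)=\Gamma c(s)w(s)$ if $U(s)>0$, and $q(s)=0$ otherwise. Let $\tau$ be the expected token cost of a guided response, so that $\tau\ge L_0$. Each proposal at $s$ has mean cost $c(s)$ and adds $\Gamma c(s)$ to $Y$ in expectation. Hence
$$g:=\mathbb EY=\frac1p\sum_sQ(s)q(s)=\Gamma\tau\ge\Gamma L_0.\tag{11}$$
The running product of the ratios $Q_s(z)/P_s(z)$ is a nonnegative supermartingale under $P$. Together with Lemma 2, this gives
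$$\mathbb Ee^{-Y}\le1,\qquad\mathbb Ee^{Y}\le\theta/p=1+\delta,\qquad\text{where }\delta=\Delta/p.\tag{12}$$
In particular, $g\le\log(\theta/p)\le\min\{\delta,\log2\}$.

*(ii) An exponential moment.* Let $A_s$ be the sum of $q$ along an ordinary response from $s$ onward, and let $B(s)=\mathbb E_QA_s$. By (11), $B(o)=pg$. If $U(s)=0$, then $B(s)=0$.

If $U(s)>0$, repeat step (i) starting from $s$. It gives $\mathbb EY=B(s)/U(s)$ and $\mathbb Ee^Y\le1/U(s)$. By Jensen's inequality,
$$B(s)\le U(s)\log(1/U(s))\le1/2.$$

We claim that $\mathbb E_Qe^{A_s}\le1+2B(s)$. This holds at the leaves. If it holds at the children of $s$, then, because $1+2B(s)\le2$,
$$\mathbb E_Qe^{A_s}\le e^{q(s)}\big(1+2B(s)-2q(s)\big)\le(1+2B(s))\,e^{q(s)}(1-q(s))\le1+2B(s).$$
This proves the claim.

The laws of an ordinary response under $P$ and $Q$ have divergence at most $\Gamma L$. Applying (9) to these laws with $f=e^{A_o}$ gives
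$$\sum_sP(s)q(s)=\mathbb E_PA_o\le\Gamma L+\log\mathbb E_Qe^{A_o}\le\Gamma L+2pg.\tag{13}$$

*(iii) The evidence per response is comparable to the margin.* Let $d(s)=P_sU-U(s)$. Telescoping gives $\Delta=\sum_sP(s)d(s)$, and $d(s)=0$ where $U(s)=0$.

Where $U(s)>0$, put $x(z)=(U(z)-U(s))/w(s)$. Then $-1\le x\le1/w(s)$, $Q_sx=0$ and $P_s=(1+x)Q_s$. Hence $d(s)=w(s)Q_s[x^2]$. The standard inequality $(1+x)\log(1+x)-x\ge x^2/(2+2x/3)$, valid for $x\ge-1$, gives
$$\Gamma c(s)=Q_s\big[(1+x)\log(1+x)-x\big]\ge\frac{d(s)}{2w(s)+2/3}.$$
Thus $d(s)\le2q(s)+\frac23\Gamma c(s)$ for every $s$. Summing and using (13),
$$\Delta\le4pg+\tfrac83\Gamma L.$$
By (11), $\Gamma L\le\kappa g$. Since $p\ge1/2$,
$$1\le\delta/g\le\tfrac{16}3(1+\kappa).\tag{14}$$

*(iv) Overshoot.* The functions $\psi(y)=e^{-y}-1+y$ and $\chi(y)=e^y-1-y$ are nonnegative. By (12), $\mathbb E\psi(Y)\le g$ and $\mathbb E\chi(Y)\le\delta$. For $y\ge0$,
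$$\psi(y)\ge\frac{y^2}{2+y},\qquad\chi(y)=y^2\int_0^1(1-t)e^{ty}\,dt\ge\frac{y^2}2e^{y/3}.$$
The first inequality is equivalent to $e^{-y}\ge(2-y)/(2+y)$, and the second is Jensen's. Splitting at $y_0=3\log(\delta/g)$ gives
$$\mathbb E[Y_+^2]\le(2+y_0)\,g+2e^{-y_0/3}\delta=(4+y_0)\,g.$$

*(v) Total cost.* The first response introduces $a^\star$, with $\pi_1=1/2$. Each later response multiplies its wealth by an independent copy of $e^Y$. Since $g>0$, the procedure certifies $a^\star$ almost surely. Let $N$ be the number of responses used. Wald's identity, (11) and Lorden's inequality give
$$\Gamma\,\mathbb E_PT=g\,\mathbb EN\le g+\log(2/\alpha)+4+y_0.$$
Now use $g\le\log2$, the bound (14), and $2\log2+4+3\log(16/3)<11$. ∎

### Proof of Proposition 2

*(i) The outer bounds.* By (11) and (12), $\Gamma L_0\le g\le\log(\theta/p)$. By data processing, $d_{\mathrm{KL}}(\theta\|p)\le\Gamma L$.

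At depth one, rescale $P$ to have mass $p$ on the responses with answer $a^\star$ and mass $1-p$ on the rest, using $\bot$ if $\theta=1$. The divergence is exactly $d_{\mathrm{KL}}(\theta\|p)$, so equality holds.

*(ii) One step.* Use the notation of the proof of Lemma 1, with $k>0$. Let $u$ take values in $[0,1]$, with mean $\mu$ and standard deviation $\varsigma$ under $P$. We show that
$$\big|\mu-m(u,k)-\sqrt{2k}\,\varsigma\big|\le k.\tag{15}$$
For $0<t<1$ and $x\ge-t$ we have $\log(1+x)\ge x-x^2/(2(1-t))$. Applying (9) to $f=1+t(u-\mu)$ therefore gives
$$\mu-m(u,k)\le\frac kt+\frac{t\varsigma^2}{2(1-t)}.$$
The infimum of the right side over $t$ is $k+\sqrt{2k}\,\varsigma$.

The other direction is trivial if $\varsigma=0$. Otherwise choose $t\in(0,1)$ with $t^2\varsigma^2=2k(1-t)$. By the same logarithmic inequality, $Q=(1-t(u-\mu))P$ is feasible. Hence
$$\mu-m(u,k)\ge t\varsigma^2=\sqrt{k^2+2k\varsigma^2}-k\ge\sqrt{2k}\,\varsigma-k.$$

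*(iii) Summing over the tree.* Fix $\gamma>0$. Put $d(s)=P_sU_\gamma-U_\gamma(s)\ge0$ and $\Delta_\gamma=\theta-U_\gamma(o)=\sum_sP(s)d(s)$. The function $D=V-U_\gamma$ takes values in $[0,1]$, vanishes on the leaves, and satisfies $D(s)=P_sD+d(s)$. So
$$\mathrm{Var}_{P_s}(D)\le P_s[D^2]-D(s)^2+2d(s).$$
Telescoping gives $\sum_sP(s)\mathrm{Var}_{P_s}(D)\le2\Delta_\gamma$.

The standard deviation of $U_\gamma$ under $P_s$ differs from $\sigma(s)$ by at most that of $D$. Sum (15) with $k=\gamma c(s)$ and weights $P(s)$, and apply Cauchy–Schwarz:
$$\big|\Delta_\gamma-\sqrt{2\gamma}\,S\big|\le\gamma L+2\sqrt{\gamma L\Delta_\gamma}.\tag{16}$$

If $\Gamma L\le\Delta$, take $\gamma=\Gamma$. The right side of (16) is at most $3\sqrt{\Gamma L\Delta}$, and dividing by $\Delta\sqrt\Gamma$ gives the estimate.

If $\Gamma L>\Delta$, take $\gamma=\Delta/L$. Then $\Delta_\gamma\le\Delta$, and (16) gives $\sqrt{2\gamma}\,S\le4\Delta$. So $\sqrt2S/\Delta$ and $\Gamma^{-1/2}$ both lie in $[0,4\sqrt{L/\Delta}\,]$, and the estimate holds again.

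Finally, step (i) gives $1/\Gamma\ge pL_0/\Delta\ge L/(2\kappa\Delta)$. Combined with the estimate just proved, this yields the order of $1/\Gamma$. ∎

### Proof of Theorem 3

Since $1\le r\le2$, both multipliers in (5) lie in $[1/2,2]$. So $W_t\in(1/8,8)$ at all times. Also $\varphi\ge\rho/2$, so the number of proposals in a response has finite mean. Equality holds in (10), with any function on the tree in place of $F$.

*(i) Cost of a response.* Let $\rho_t$ be the rate used for the proposal made from $(s_t,W_t)$. It equals $\rho(s_t)$ until guidance is switched off, and $1$ afterwards. For $f\ge0$ on the non-leaf prefixes, let $\Phi(s)$ be the expected sum of $f$ along an ordinary response from $s$. By (10), $W_t\Phi(s_t)$ has conditional drift $-W_t\rho_tf(s_t)$. Therefore
$$\mathbb E\sum_tW_t\rho_tf(s_t)=\sum_sP(s)f(s).\tag{17}$$
Take $f=c/\rho$, and use $W_t>1/8$ and $\rho_t\ge\rho(s_t)$. This shows that a response costs at most $8L_\rho$ tokens in expectation.

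*(ii) Variance.* The process $Z_t=W_t(1+V(s_t))$ is a bounded martingale. It starts at $Z_0=1+\theta\in[3/2,2]$ and ends at $W(1+X)$, where $X=X^{(a^\star)}$.

Consider a guided proposal $z$ at $s$. The conditional mean of $Z_{t+1}$ given $z$ has variance $W_t^2\rho^2\sigma(s)^2$. Put $R=\rho r(z)+(1-\rho)r(s)$ and $e=(V-v)/r$. Given $z$, the next value is $W_tR\,(1+e(z))$ on acceptance and $W_tR\,(1+e(s))$ on rejection. Its variance given $z$ is
$$W_t^2\rho(1-\rho)\,r(s)r(z)\,(e(z)-e(s))^2\le4W_t^2\rho(1-\rho)\big((V-v)^2(z)+(V-v)^2(s)\big).$$
During guidance $W_t<4$. So the conditional variance of the increment is at most
$$16\,W_t\rho\,\big(\rho\,\sigma(s)^2+(1-\rho)\xi(s)\big).$$
Let $\zeta$ be the time at which guidance is switched off or the response ends. By (17), $\mathbb E(Z_\zeta-Z_0)^2\le16\nu$.

After a switch, the remaining variance is at most $W_\zeta^2/4$. If $W_\zeta\ge4$, then $Z_\zeta-Z_0\ge W_\zeta/2$. If $W_\zeta\le1/4$, then $Z_0-Z_\zeta\ge1$. In both cases the remaining variance is at most $(Z_\zeta-Z_0)^2$. So $G=W(1+X)-(1+p)$ satisfies
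$$\mathbb EG=\Delta,\qquad\mathbb EG^2\le32\nu+\Delta^2,\qquad-2\le G\le16.$$

*(iii) Number of responses.* Let $\bar\lambda=\Delta/(64\nu+4\Delta)\le1/4$, and choose $j$ with $\bar\lambda/2<\lambda_j\le\bar\lambda$. Then $j\le\log_2(4+64\nu/\Delta)$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\mathbb E\log(1+\lambda_jG)\ge\frac{\lambda_j\Delta}2\ge\frac{\Delta^2}{256\nu+16\Delta}.$$
Each increment $\log(1+\lambda_jG)$ is at most $\log5$.

We have $\mathbb E[WX]=\theta$ and $W<8$, so a guided response gives $a^\star$ with probability at least $1/16$. Hence $\mathbb En_{a^\star}\le16$. Since $J(a^\star)\le n_{a^\star}$, also $\mathbb E\log(1/\pi_{J(a^\star)})\le2\log17$.

The procedure has stopped by the time the wealth of the bet $\lambda_j$ on $a^\star$ reaches $1/(\alpha\pi_j\pi_{J(a^\star)})$. By Wald's identity, the number $N$ of responses satisfies
$$\mathbb EN\le16+\frac{256\nu+16\Delta}{\Delta^2}\Big(\log\frac5\alpha+2\log17+2\log(j+1)\Big).$$
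A second application gives $\mathbb E_PT\le8L_\rho\,\mathbb EN$, which proves the first bound. The procedure stops almost surely, and every other answer has probability below $p$. By Theorem 1, it certifies $a^\star$ with probability at least $1-\alpha$.

*(iv) The stated rates.* For these rates,
$$\frac c\rho\le c+\frac{S\sqrt c\,\sigma}\eta,\qquad\rho\sigma^2\le\frac{\eta\sqrt c\,\sigma}S\quad\text{if }S>0.$$
So $L_\rho\le L+S^2/\eta$ and $\nu\le2\eta$, and both conclusions are immediate if $S=0$. Since $\Delta\le\eta$, we obtain $L_\rho(\nu+\Delta)\le3(S^2+\eta L)$. ∎

### Proof of Proposition 3

*(i) Construction.* The root has $2M$ equally likely children, each reached by one token. From child $i$, a single step of $L-1$ tokens ends the response, either in $a^\star$ or in another answer. A vector $u\in\{0,1\}^{2M}$ defines the policy in which child $i$ surely leads to $a^\star$ if $u_i=1$, and surely to the other answer if $u_i=0$. The leaves $\bot$ have probability zero. Put $v(o)=1/2$ and $v(i)=\mathbf 1\{i\le M\}$, and let $v=V$ on the leaves. For all these policies, only the root can be a fork and $S\le1/2$.

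Let $\mathcal P$ consist of those with margin in $[\Delta/2,2\Delta]$ and $\xi(o)\le2\eta$. This gives property 1.

Define two priors $\Pi_\pm$ under which the $u_i$ are independent. They have mean $1-\eta$ for $i\le M$, and mean $\eta\pm2\Delta$ for $i>M$. As $M\to\infty$, $\theta_{a^\star}$ tends to $1/2\pm\Delta$ in probability. Under $\Pi_+$, $\xi(o)$ tends to $\Delta^2+\eta+\Delta<2\eta$. Fix $M$ so large that
$$\Pi_+(\mathcal P)\ge1-\alpha,\qquad\Pi_-(\theta_{a^\star}\le1/2)\ge1-\alpha.$$

*(ii) Change of measure.* Suppose $\mathbb ET\le t$ throughout $\mathcal P$. Let $\mathcal E$ be the event that $a^\star$ is certified after at most $n=\lfloor4t/(L-1)\rfloor$ queries at children of the root. By Markov's inequality, $\mathcal E$ has probability at least $1/2$ under each member of $\mathcal P$. So it has probability at least $0.495$ under $\Pi_+$. Under $\Pi_-$ it has probability at most $2\alpha$.

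Halt the procedure just before its $(n+1)$-st such query. Queries at the root and repeated queries at a child carry no information about the prior. Each other query reveals one new $u_i$, and contributes divergence at most
$$d_{\mathrm{KL}}(\eta+2\Delta\,\|\,\eta-2\Delta)\le\frac{16\Delta^2}{(\eta-2\Delta)(1-\eta+2\Delta)}\le\frac{64\Delta^2}\eta.$$
By the chain rule, data processing and $\alpha\le0.01$,
$$\frac{4t}{L-1}\cdot\frac{64\Delta^2}\eta\ \ge\ 0.495\log\frac1{2\alpha}-\log2\ \ge\ \frac14\log\frac1\alpha.$$
Rearranging proves property 2. ∎
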